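# Learning signal models from binary measurements beyond the quantization limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory identifies a $k$-dimensional signal set in $\mathbb R^n$ from the binary measurements of $G$ operators, with $m$ rows each, up to an error of order $(k+n/G)/m$. This is the size of a quantization cell. We show that subspace and sparse models can be learned exponentially more accurately. For Gaussian operators with $m\ge 10k+(1+\alpha)n/G$, the binary data determine an unknown subspace up to an error $m^{O(1)}/\binom mk$. For $G\le n$, no operators improve on this by more than a polynomial factor. When $k\ll m$, the number of measurements is asymptotically the same as without quantization. For signals that are $k$-sparse in an unknown dictionary, we improve the known error $\delta_0$ to $\delta_0^{\Omega(k)}$ once $\delta_0$ is polynomially small in $k$. The learned models reconstruct every signal at the supervised rate, with no term in $n/G$.

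## 1 Introduction

Many acquisition systems keep one bit per measurement and offer no ground-truth signals for training. The signal model must then be learned from the bits themselves. Tachella and Jacques (2023) formalized this problem as follows. Signals from an unknown set $\mathcal X\subset\mathbb S^{n-1}$ are observed through

$$y=\operatorname{sign}(A_gx),\tag{1}$$

where $A_1,\dots,A_G\in\mathbb R^{m\times n}$ are known and each signal is seen by only one operator.

They estimate $\mathcal X$ by the set $\hat{\mathcal X}$ of all points whose codes appear in the data of every operator. For Gaussian operators and a $k$-dimensional set, its error is at most $(k+n/G)/m$ up to logarithms. For any operators, its error is at least of order $n/(mG)$ after a suitable rotation of $\mathcal X$. Without quantization, in contrast, $m>k+n/G$ measurements give exact identification (Tachella et al., 2023). Quantization thus appears to be expensive, and the conjectured route to supervised performance requires $G>n/k$ operators.

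We show that most of this cost disappears for the two classical models of compressed sensing. A single point can move within its cell unnoticed. A subspace meets a huge number of cells, some of them very thinly, and a tiny motion changes the list of cells that it meets. Our contributions are:

- We determine the identification error of a $k$-dimensional subspace up to a factor polynomial in $m$, for $G\le n$. It is $1/\binom mk$.
- We show that this error is reached once $m\ge10k+(1+\alpha)n/G$, for any fixed $\alpha>0$. Identification is impossible for $m<k+(n-k)/G$. Hence, for $1\ll k\ll m$, the error drops from order one to $m^{O(1)}/\binom mk$ as $mG$ crosses $n$.
- For sparse signals in an unknown dictionary, we show that keeping only the $k$-dimensional subspaces contained in $\hat{\mathcal X}$ raises the error bound to a power proportional to $k$.
- We deduce worst-case reconstruction guarantees at the supervised rate, and a finite-sample guarantee for subspaces.

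| Model | Operators | Identification error | Section |
|---|---|---|---|
| Subspace | $m<k+(n-k)/G$ | order one | 3.1 |
| Subspace | arbitrary | $\gtrsim\min\{1/k,\ (n-k)/(G\binom mk)\}$ | 3.1 |
| Subspace | Gaussian, $m\ge10k+(1+\alpha)n/G$ | $\le m^{C_\alpha}/\binom mk$ | 3.2 |
| $k$-sparse | Gaussian, $\delta_0\le k^{-C}$ | $\le\delta_0^{k/C}$ | 3.3 |

*Table 1: Summary of the bounds. Here $\delta_0$ is the order of the previously known bound.*

### Related Work

**Unsupervised learning in inverse problems.** Learning a dictionary from incomplete linear data goes back to blind compressed sensing (Gleichman and Eldar, 2011). Tachella and Davies (2026) review the identification theory that followed. The closest work is Tachella and Jacques (2023), whose bounds cover all low-dimensional sets. We use their upper bound as the first step for sparse models.

**Quantized and one-bit sensing.** With a known model and fixed operators, the worst-case error for individual signals cannot decay faster than $k/m$ (Jacques et al., 2013). Exponential decay is possible with adaptive thresholds (Baraniuk et al., 2017). Our measurements are neither adaptive nor dithered, and the object recovered is the model.

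**One-bit matrix completion and dictionary learning.** Davenport et al. (2014) note that noiseless one-bit matrix completion is ill-posed, and they rely on noise. Zayyani et al. (2015) and Rencker et al. (2019) give algorithms for learning dictionaries from binary data. We ask how precisely such data determine the model.

**Rigidity of order types.** Rich point configurations are approximately determined by the signs of their determinants. Results of this kind are known for planar grids (Nešetřil and Valtr, 1998; Bárány and Pór, 2021), limits of order types (Goaoc et al., 2015) and specially constructed extensions (Goaoc and Padrol, 2025). Step 2 of Lemma 12 is a version of this known phenomenon. Devillers et al. (2018) bound the motion of one point of a random planar configuration while the others stay fixed. We need to move all points at once, in growing dimension, using only some of the signs.

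## 2 Signal Recovery Preliminaries

We set $\operatorname{sign}(0)=1$. A *Gaussian* matrix has independent standard normal entries. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. A subset is *$\eta$-dense* if every point of the ambient set is within $\eta$ of one of its points. For subspaces of equal dimension, $\operatorname{gap}(V,V')$ is the sine of their largest principal angle.

Let $\mathcal X_\delta$ be the set of unit vectors within $\delta$ of $\mathcal X$, and let

$$\hat{\mathcal X}=\{v\in\mathbb S^{n-1}:\ \operatorname{sign}(A_gv)\in\operatorname{sign}(A_g\mathcal X)\text{ for all }g\}.\tag{2}$$

We use the following case of Theorem 7 of Tachella and Jacques (2023). Suppose that $\mathcal X$ has box-counting dimension less than $\kappa$ and is covered by $\epsilon^{-\kappa}$ balls of radius $\epsilon$ for all $\epsilon<1/3$. If the operators are Gaussian, $0<\delta\le1$, and

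$$m\ge\tfrac4\delta\Big[\big(\kappa+\tfrac nG\big)\log\tfrac{54\sqrt n}{\delta}+\tfrac1G\log\tfrac1\xi\Big],\tag{3}$$

then $\hat{\mathcal X}\subseteq\mathcal X_\delta$ with probability at least $1-\xi$.

We also need a stable form of the recovery bound of Jacques et al. (2013). Its standard proof is in Appendix B.

**Lemma 1.** *Let $\mathcal X$ be the set of unit vectors in a union of $L$ subspaces of dimension $k$. Let $A\in\mathbb R^{m\times n}$ be Gaussian, and let $C(k\log(mn)+\log L)/m\le h\le1$. With probability at least $1-m^{-3}$, we have $\|A\|\le mn$ and, for all $x,x'\in\mathcal X$ and $v\in\mathbb R^n$,*

$$\operatorname{sign}(Av)=\operatorname{sign}(Ax')\ \text{ and }\ \|x-x'\|\ge h\quad\Longrightarrow\quad\|A(v-x)\|\ge h^{3/2}\sqrt m/800 .$$

## 3 Model Identification from Binary Observations

Let $U\in\mathbb R^{n\times k}$ be an orthonormal basis of a subspace $V$. The codes $\operatorname{sign}(A_gV)$ reveal the signs of all $k\times k$ minors of $A_gU$, up to a common flip. Each operator therefore takes $\binom mk$ binary measurements of the model itself. These measurements are nonlinear and strongly dependent, but they turn out to be almost as useful as independent ones.

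### 3.1 A Lower Bound on the Identification Error

The first obstruction is the familiar one from the linear setting.

**Proposition 2.** *Suppose that each $A_g$ is injective on $V$ and that $m<k+(n-k)/G$. Then there are $k$-dimensional subspaces $V'$ with $A_gV'=A_gV$ for all $g$ and $\operatorname{gap}(V,V')$ arbitrarily close to $1$.*

*Proof.* The conditions $A_gw\in A_gV$ define a space of codimension at most $G(m-k)<n-k$. It therefore contains a unit vector $w\perp V$. Add $tw$ to one basis vector of $V$. The images are unchanged for all but finitely many $t$, and the gap tends to $1$ as $t\to\infty$. ∎

The second is a counting bound, in the manner of Alon (1986).

**Proposition 3.** *Fix any operators, let $k\le m$ and $k<n$, and draw $V$ uniformly among $k$-dimensional subspaces. Every estimator $\hat V$ computed from the sets $\operatorname{sign}(A_g(V\cap\mathbb S^{n-1}))$ satisfies, with probability at least $1/2$,*

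$$\operatorname{gap}(V,\hat V)\ge c\min\Big\{\frac1k,\ \frac{n-k}{G\binom mk}\Big\}.$$

*Proof.* Almost every $V$ is the range of a matrix $\binom{I}{W}$, where $W$ has $D=k(n-k)$ entries. An operator of rank less than $k$ gives almost surely constant data. For the other operators, the data are determined by the signs of the $k\times k$ minors of $A_g\binom IW$ (Björner et al., 1999, Chapter 3). These minors are polynomials of degree at most $k$ in $W$, each identically zero or almost surely nonzero.

By Warren (1968), $M\ge D$ such polynomials have at most $(4ekM/D)^D$ patterns of nonzero signs. Take $M=\max\{G\binom mk,D\}$. By the entropy estimates of Szarek (1998), a ball of radius $\delta$ in the Grassmannian has measure at most $(C\delta)^D$. Thus the error is at most $\delta$ with probability at most $(CkM\delta/D)^D$. ∎

For $k=1$ this is the rate $n/(mG)$ of Tachella and Jacques. For larger $k$ it leaves much more room.

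### 3.2 A Sufficient Condition for Model Identification

Our first main result shows that both obstructions are nearly sharp.

**Theorem 4.** *Let $\alpha\in(0,1]$, $k\ge C_\alpha$ and $\eta\ge0$. Let $V\subset\mathbb R^n$ be a fixed $k$-dimensional subspace, and let $A_1,\dots,A_G$ be independent Gaussian operators with*

$$m\ge10k+(1+\alpha)\,n/G.\tag{4}$$

*With probability at least $1-1/m$, the following holds for all $\eta$-dense training sets $\mathcal Z_1,\dots,\mathcal Z_G\subseteq V\cap\mathbb S^{n-1}$. Every $k$-dimensional subspace $V'$ with $\operatorname{sign}(A_g\mathcal Z_g)\subseteq\operatorname{sign}(A_gV')$ for all $g$ satisfies*

$$\operatorname{gap}(V,V')\le m^{C_\alpha}\Big(\eta+\tbinom mk^{-1}\Big).$$

Observing all codes corresponds to $\eta=0$. The theorem does not contradict the lower bound of Tachella and Jacques. That bound measures the thickness of $\hat{\mathcal X}$, and a point of $\hat{\mathcal X}$ need not lie on any subspace that explains the data.

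The proof has two parts. The codes of a matrix $B\in\mathbb R^{m\times k}$ are unchanged by positive row gains and by a change of basis. We therefore define

$$\Delta(B',B)=\inf\{\|DB'M-B\|_F:\ D\text{ positive diagonal},\ M\text{ invertible}\}.$$

The first part, proved in Appendix C, says that quantization hides almost nothing else.

**Proposition 5.** *Let $k\ge C$, $m\ge2k$ and $\eta\ge0$, and let $B\in\mathbb R^{m\times k}$ be Gaussian. With probability at least $1-m^{-2}$, for every $\eta$-dense $Z\subseteq\mathbb S^{k-1}$ and every $B'\in\mathbb R^{m\times k}$,*

$$\operatorname{sign}(BZ)\subseteq\operatorname{sign}(B'\mathbb R^k)\quad\Longrightarrow\quad\Delta(B',B)<m^{608}\Big(\eta+\tbinom mk^{-1}\Big).$$

The second part, proved in Appendix D, removes the unknown gains.

**Proposition 6.** *Under the assumptions of Theorem 4, there is a class of "regular" $m\times k$ matrices, of Gaussian measure at least $1-m^{-2}$, for which the following holds with probability at least $1-2e^{-mG/2}$. Let $\epsilon>0$, and let $V'$ be any $k$-dimensional subspace, with orthonormal basis $U'$. If $A_gU$ is regular and $\Delta(A_gU',A_gU)<\epsilon$ for at least $(1-\alpha/10)G$ operators, then $\operatorname{gap}(V,V')\le m^{C_\alpha}\epsilon$.*

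*Proof of Theorem 4.* Each $A_gU$ is Gaussian. It is regular and satisfies the conclusion of Proposition 5, except with probability $2m^{-2}$. By Markov's inequality, more than $\alpha G/10$ operators fail with probability at most $20/(\alpha m^2)$. Now apply Proposition 6. ∎

### 3.3 Sparse Signals in an Unknown Dictionary

Let $\Psi\in\mathbb R^{n\times p}$, with $p\ge k$, satisfy

$$\tfrac12\|z\|\le\|\Psi z\|\le2\|z\|\quad\text{for all $3k$-sparse }z.\tag{5}$$

For each support $\Omega$ of size $k$, let $V_\Omega$ be the span of the corresponding columns. Let $\mathcal X=\bigcup_\Omega V_\Omega\cap\mathbb S^{n-1}$. These subspaces intersect, and the data do not say which one produced a given code. Condition (3) gives an error of order

$$\delta_0=\frac{(k\log p+n/G)\log(mn)}{m}.$$

**Theorem 7.** *Let the operators be independent and Gaussian, with $k\ge C$ and $\delta_0\le k^{-C}$. With probability at least $1-1/m$, every $k$-dimensional subspace $V'$ with $V'\cap\mathbb S^{n-1}\subseteq\hat{\mathcal X}$ satisfies*

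$$\min_\Omega\operatorname{gap}(V',V_\Omega)\le\delta_0^{\,k/C}.$$

The proof is in Appendix E. The estimator needs to know only $k$. In particular, the bound applies to every $k$-dimensional subspace of any other sparse model that produces the same data. Taking $p=k$ in Proposition 3 shows that the exponent cannot in general grow faster than linearly in $k$.

### 3.4 Learning to Reconstruct

Let $\tilde{\mathcal X}$ be the set of unit vectors in all subspaces $V'$ that meet the consistency condition of Theorem 4, or of Theorem 7. It depends only on the binary data, the operators and $k$. If $\delta$ is the bound in the relevant theorem, then $\mathcal X\subseteq\tilde{\mathcal X}\subseteq\mathcal X_{2\delta}$. Set $L=1$ in the first case and $L=\binom pk$ in the second.

**Corollary 8.** *Suppose that $\delta\le(mn)^{-2}$, and fix $g$. With probability at least $1-2/m$, all $x\in\mathcal X$ and $\hat x\in\tilde{\mathcal X}$ with $\operatorname{sign}(A_g\hat x)=\operatorname{sign}(A_gx)$ satisfy*

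$$\|\hat x-x\|\le C\,\frac{k\log(mn)+\log L}{m}.$$

*Proof.* Take the smallest $h$ allowed in Lemma 1; if it exceeds $1$, the claim is trivial. Choose $x''\in\mathcal X$ within $2\delta$ of $\hat x$. Then $\|A_g(\hat x-x'')\|\le2/(mn)<h^{3/2}\sqrt m/800$, so $\|x''-x\|<h$. ∎

This is the bound available when $\mathcal X$ is known. Conjecture 9 of Tachella and Jacques, which concerns general sets and a decoder based on $\hat{\mathcal X}$, has an additional term $n/(mG)$. If $k\ge C_\alpha\log(mn)$ and $\eta=0$, the hypothesis on $\delta$ holds automatically in both theorems.

### 3.5 Sample Complexity

In Theorem 4, suppose that training signals are drawn independently from any density bounded below by $\beta$ relative to the uniform measure on $V\cap\mathbb S^{n-1}$. For $0<\eta\le1$, this sphere is covered by $(6/\eta)^k$ caps of radius $\eta/2$, each of measure at least $(\eta/6)^k$. By a union bound,

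$$N\ge\beta^{-1}(6/\eta)^k\big(k\log(6/\eta)+\log(mG)\big)$$

signals per operator make all training sets $\eta$-dense with probability at least $1-1/m$. For fixed $\alpha,\beta$, $G\le n$ and $k\ge C_\alpha\log(mn)$, Corollary 8 therefore needs $(mn)^{O(k)}$ signals per operator.

## 4 Conclusions and Future Work

The size of the quantization cells limits the recovery of individual signals. Subspace and sparse models can be identified on an exponentially finer scale. For a subspace, this needs essentially no more operators than the unquantized problem.

The results are information-theoretic and assume noiseless bits. The exponents are large and unoptimized, and the required lower bound on $k$ is not explicit because one step uses compactness. Efficient algorithms, curved models, and the exact exponent and threshold for dictionaries remain open.

## References

- N. Alon. The number of polytopes, configurations and real matroids. *Mathematika*, 33, 1986.
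- R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Trans. Inf. Theory*, 63, 2017.
- I. Bárány and A. Pór. Orientation preserving maps of the square grid. *SoCG*, 2021.
- A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler. *Oriented Matroids*. Cambridge University Press, 2nd edition, 1999.
- M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Information and Inference*, 3, 2014.
- O. Devillers, P. Duchon, M. Glisse and X. Goaoc. On order types of random point sets. arXiv:1812.08525, 2018.
- S. Gleichman and Y. Eldar. Blind compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.
- X. Goaoc, A. Hubard, R. de Joannis de Verclos, J.-S. Sereni and J. Volec. Limits of order types. *SoCG*, 2015.
- X. Goaoc and A. Padrol. An asymptotic rigidity property from the realizability of chirotope extensions. arXiv:2505.14189, 2025.
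- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.
- L. Jacques, J. Laska, P. Boufounos and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory*, 59, 2013.
- R. D. Luce and J. Tukey. Simultaneous conjoint measurement. *J. Math. Psychology*, 1, 1964.
- J. Nešetřil and P. Valtr. A Ramsey property of order types. *J. Combin. Theory A*, 81, 1998.
- L. Rencker, F. Bach, W. Wang and M. Plumbley. Sparse recovery and dictionary learning from nonlinear compressive measurements. *IEEE Trans. Signal Process.*, 67, 2019.
- S. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publ.*, 43, 1998.
- J. Tachella, D. Chen and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR*, 24, 2023.
- J. Tachella and M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
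- J. Tachella and L. Jacques. Learning to reconstruct signals from binary measurements alone. *TMLR*, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.
- H. Zayyani, M. Korki and F. Marvasti. Dictionary learning for blind one bit compressed sensing. *IEEE Signal Process. Lett.*, 23, 2015.

## A Technical Lemmas

In the appendices $m$ is sufficiently large. We use standard bounds for nets and Gaussian operator norms without comment (Vershynin, 2018).

For an invertible $Y\in\mathbb R^{k\times k}$, let $y$ be its last row and $Y_-$ the matrix of its other rows. Let $\nu$ be a unit vector in $\ker Y_-$, and set

$$s=1/\|Y^{-1}\|_F,\qquad \ell=sY^{-\top},\qquad r=\|Y_-^\dagger\|_F .$$

Thus $\|\ell\|_F=1$. With $t=\langle y,\nu\rangle$ and $\lambda=(-(Y_-^\dagger)^\top y,\,1)$, direct multiplication gives

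$$Y^{-1}=[\,Y_-^\dagger,\ 0\,]+t^{-1}\nu\lambda^\top,\qquad s^{-2}=r^2+\|\lambda\|^2/t^2.\tag{6}$$

Let $B\in\mathbb R^{m\times k}$ have rows $b_i$ and nonzero $k\times k$ minors. A *basis* is a $k$-subset $S$ of the row indices. Two bases are *adjacent* if they share $k-1$ elements, and $S_-$ is $S$ without its last element. We write $s_S,r_S,\nu_S,\ell_S$ for the quantities attached to the submatrix $B_S$, padding $\ell_S$ with zero rows to size $m\times k$. Given a second matrix $B'$, put

$$\chi_S=\det B_S\,\det B'_S .$$

**Lemma 9.** *Suppose that $\|B\|_F\le m$, that $Z\subseteq\mathbb S^{k-1}$ is $\eta$-dense, and that $\operatorname{sign}(BZ)\subseteq\operatorname{sign}(B'\mathbb R^k)$. If $S,S'$ are adjacent and $s_S,s_{S'}\ge m^2\eta$, then $\chi_S\chi_{S'}>0$.*

*Proof.* Let $j\in S'\setminus S$ and $j'\in S\setminus S'$, and let $\sum_{i\in S\cup S'}\lambda_ib_i=0$ be a nonzero dependency. Call $y\in\{\pm1\}^{S\cup S'}$ *mixed* if $y_j\lambda_jy_{j'}\lambda_{j'}<0$.

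The vector $z=B_S^{-1}y_S$ satisfies $y_i\langle b_i,z\rangle=1$ on $S$, and

$$y_j\langle b_j,z\rangle=1-\langle\lambda,y\rangle/(y_j\lambda_j).$$

The analogous formula holds for $S'$ and $j'$. If $y$ is mixed, one of these two vectors therefore has $y_i\langle b_i,z\rangle\ge1$ on all of $S\cup S'$. Its norm is at most $\sqrt k/\min(s_S,s_{S'})$, so a point of $Z$ within $\eta$ of $z/\|z\|$ also has the pattern $y$.

Hence $B'$ produces both $y$ and $-y$. Subtracting the two inputs gives $z'$ with $y_i\langle b'_i,z'\rangle>0$ on $S\cup S'$.

Let $\lambda'$ be any nonzero dependency among the same rows of $B'$. If $\lambda'_j\lambda_j\lambda'_{j'}\lambda_{j'}\le0$, some mixed $y$ has $y_i\lambda_i'\ge0$ for all $i$. This contradicts $\sum\lambda_i'\langle b_i',z'\rangle=0$. The product is therefore always positive. So $B'_S$ and $B'_{S'}$ are invertible, and Cramer's rule gives the claim. ∎

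**Lemma 10.** *If $kr\|E\|\le1$, then*

$$\Big|\,s\,\frac{\det(Y+E)}{\det Y}-s-\langle\ell,E\rangle\Big|\le k^2r\|E\|^2 .$$

*Proof.* Expand $\det(I+Y^{-1}E)=\sum_j\operatorname{tr}\wedge^j(Y^{-1}E)$. By (6), the largest singular value of $Y^{-1}$ is at most $1/s$, and the others are at most $r$. The $j$th term is thus bounded by $\binom kj s^{-1}r^{j-1}\|E\|^j$. Sum over $j\ge2$. ∎

**Lemma 11.** *Let $Y$ be Gaussian. Put $\Lambda=\|\lambda\|+r$ and $\ell_0=\lambda\nu^\top/\|\lambda\|$, and let $\mathcal F$ be generated by $Y_-$ and $\lambda$. For all $\theta>0$, we have $\mathbb P(s\le\theta\mid\mathcal F)\le2\theta\Lambda$. If $\psi$ is a $2$-Lipschitz map from the unit Frobenius sphere into the unit ball of a Euclidean space, then*

$$\Big\|\theta^{-1}\mathbb E[\psi(\ell)1_{s\le\theta}\mid\mathcal F]-\tfrac{\|\lambda\|}{\sqrt{2\pi}}\big(\psi(\ell_0)+\psi(-\ell_0)\big)\Big\|\le C\theta^{1/4}\Lambda^{5/4}.\tag{7}$$

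*Moreover, if $\mathcal F_2$ is generated by the first $k-2$ rows, then*

$$\mathbb E\Lambda^{3/2}\le Ck,\qquad\mathbb P(r>x)\le k^2/x^2,\qquad\mathbb E\big[\mathbb E[\Lambda^{5/4}\mid\mathcal F_2]^2\big]\le Ck^2 .$$

*Proof.* The first two claims are trivial if $\theta\Lambda\ge1/2$, so assume otherwise. Given $\mathcal F$, the variable $t$ is standard normal. Put $v=t/\|\lambda\|$. By (6), the event $s\le\theta$ is the interval $|v|\le\theta/\sqrt{1-r^2\theta^2}$. On it, the density of $v$ is at most $\|\lambda\|/\sqrt{2\pi}$ and equals this value up to a factor $1+O(\theta\Lambda)$. Also $\ell=\operatorname{sign}(v)\ell_0+O(\theta\Lambda)$. This gives the probability bound, and gives (7) with error $O(\theta\Lambda^2)\le C\theta^{1/4}\Lambda^{5/4}$.

Next, $\mathbb E[\|\lambda\|^2\mid Y_-]=1+r^2$. We also have $r^2=\sum_{i<k}\xi_i^{-2}$, where $\xi_i$ is the distance from row $i$ of $Y_-$ to the span of its other rows. Each $\xi_i$ is a chi variable with two degrees of freedom. This gives the bounds on $\mathbb E\Lambda^{3/2}$ and $\mathbb P(r>x)$.

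Let $r_2$ be the Frobenius norm of the pseudo-inverse of the first $k-2$ rows. Applying (6) within the row space of $Y_-$ gives $r^2=r_2^2+\|\lambda_2\|^2/\xi^2$. Given $\mathcal F_2$, here $\xi$ is chi with two degrees of freedom and independent of $\lambda_2$, and $\mathbb E\|\lambda_2\|^2=1+r_2^2$. Hence $\mathbb E[\Lambda^{5/4}\mid\mathcal F_2]\le C(1+r_2^{5/4})$. Finally, $r_2^2$ is a sum of $k-2$ inverse squares of chi variables with three degrees of freedom, so $\mathbb Er_2^{5/2}\le Ck^{5/4}$. ∎

## B Signal Recovery Proof

*Proof of Lemma 1.* Take an $(mn)^{-2}$-net of $\mathcal X$ with at most $L(3m^2n^2)^k$ points. Fix two net points at distance at least $h/2$. A Gaussian row separates them, with both inner products at least $h/100$ in modulus, with probability at least $h/(2\pi)-h/50\ge h/8$. By Chernoff's bound there are at least $hm/16$ such rows, except with probability $e^{-hm/64}$.

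Take a union bound over pairs, and add the event $\|A\|\le mn$. Rounding to the net changes inner products by at most $1/(mn)\le h/200$. Hence $|\langle a_i,v-x\rangle|\ge h/200$ on at least $hm/16$ rows. ∎

## C Single-Operator Proof

We first treat a fixed dimension $d$. Projecting to dimension $600$ then gives polynomial accuracy for all large $k$. Finally, the nearly singular minors give accuracy $m^{O(1)}/\binom mk$.

### C.1 Fixed dimension

**Lemma 12.** *Fix $d\ge5$. Let $u_1,\dots,u_m$ be independent and uniform on $\mathbb S^{d-1}$, with $m\ge m_0(d)$. With probability at least $1-m^{-5}$, the following holds. If all $d\times d$ determinants of $u_1',\dots,u_m'\in\mathbb R^d$ have the same signs as those of the $u_i$, then some invertible $M$ satisfies*

$$\max_i\big\|Mu_i'/\|Mu_i'\|-u_i\big\|\le m^{4-d}.$$

*Proof.* In this proof, constants may depend on $d$. Put $\gamma=1/\log m$ and $\tau=m^{4-d}$.

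**Step 1: two properties of the sample.** For each ordered triple $(i,j,l)$ of distinct indices, let $v_1,v_2,w$ be the Gram–Schmidt vectors of $u_i,u_j,u_l$. Complete them by $x_1,\dots,x_{d-3}$ to an orthonormal basis. We claim that, with the stated probability:

- **(P1)** The sample is $\gamma$-dense, and its determinants are nonzero.
- **(P2)** For each triple and each $x\in\{\pm x_a\}$, there are $d-3$ further sample points such that the generalized cross product $\nu$ of $v_1,v_2$ and these points satisfies $\|\nu-x\|\le C\gamma$ and $0<\langle\nu,w\rangle<\tau$.

Property (P1) is standard. For (P2), condition on the triple. Choose an orthonormal basis $(y_a)$ of $\{v_1,v_2,x\}^\perp$ with $\langle y_a,w\rangle=(d-3)^{-1/2}$ for all $a$. Order it so that the cross product of $v_1,v_2,y_1,\dots,y_{d-3}$ is $x$. Call a tuple of points a *hit* if its $a$th point is within $\gamma$ of $y_a$ for every $a$, and $0<\langle\nu,w\rangle<\tau$.

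The function $\langle\nu,w\rangle$ is multilinear in the points. At $(y_a)$ it vanishes, and its gradient in each point is $\pm(d-3)^{-1/2}x$. So a tuple is a hit with conditional probability at most $C\tau$, given all its points but one. It is also a hit with probability at least $c\gamma^{d^2}\tau$. To see this, confine all points but the first to caps of radius $c\gamma$. The first must then fall in a band of width comparable to $\tau$ that passes within $\gamma/2$ of $y_1$.

In a group of $\lceil\tau^{-1/(d-3)}\rceil$ points, the number $H$ of hits therefore has $\mathbb EH\ge c\gamma^{d^2}$ and $\mathbb EH^2\le C\,\mathbb EH$. Thus $\mathbb P(H>0)\ge c\gamma^{d^2}$. There are at least $cm^{1/(d-3)}$ disjoint groups, and a union bound proves (P2).

The rest is deterministic. Suppose that the conclusion fails along a sequence of samples satisfying (P1) and (P2), with $m\to\infty$. Let $\epsilon\ge\tau$ be the infimum over $M$ of the error in the statement.

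**Step 2: $\epsilon\to0$.** We use a comparison of increments from additive conjoint measurement (Luce and Tukey, 1964).

Choose $d$ sample points tending to the canonical vectors $e_a$. Apply a linear map on each side that sends these points exactly to the $e_a$. On the unprimed side, this map tends to the identity. Minors of every size of the two coordinate matrices now agree in sign.

For points with positive coordinates, put $t_{ia}=\log(u_{ia}/u_{i1})$ for $a\ge2$, and define $t'_{ia}$ likewise. By the $2\times2$ minors, the order in $i$ of the numbers $t_{ia}$ is the same on both sides. So is the order of the numbers $t_{ia}-t_{ib}$. In particular, $t'_{ia}=F_a(t_{ia})$ for strictly increasing functions $F_a$. Rescale the primed axes so that $F_a(0)=0$. The vectors $(t_{ia})_a$ are $\rho$-dense in $[-1,3]^{d-1}$, with $\rho\to0$.

Let $I,I'\subseteq[0,2]$ be intervals with $|I'|\ge|I|+9\rho$, and let $a\ne b$. Choose points $i,j$ such that $[t_{ia},t_{ja}]\supseteq I$ and $[t_{ib},t_{jb}]\subseteq I'$, with corresponding endpoints within $2\rho$. Then $t_{ja}-t_{ia}<t_{jb}-t_{ib}$, and the same holds with primes. So the increment of $F_a$ on $I$ is at most that of $F_b$ on $I'$. Applying this twice covers $a=b$, with $18\rho$ in place of $9\rho$.

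Let $q=\lceil\rho^{-1/2}\rceil$. Let $\beta/q$ be the supremum of the increments of the $F_a$ on subintervals of $[0,2]$ of length $1/q$. Then

$$\Big\lfloor\frac{t}{1/q+18\rho}\Big\rfloor\frac\beta q\le F_a(t)\le\lceil qt\rceil\frac\beta q ,$$

so $F_a(t)=\beta(t+o(1))$ uniformly on $[0,2]$.

To find $\beta$, use the coordinates $(u_{i2}/u_{i1},u_{i3}/u_{i1})$. Take points tending to $(2,6)$, $(6,2)$ and $(c,c)$, where $2<c<6$. The third lies vertically above the segment joining the first two if $c>4$, and below it if $c<4$. The minors record this, so it also holds on the primed side. Summing the two coordinates gives

$$2c^\beta\ge(2^\beta+6^\beta)e^{o(\beta)}$$

for $c>4$, and the reverse inequality for $c<4$. Hence the power mean $((2^\beta+6^\beta)/2)^{1/\beta}$ tends to $4$. It is strictly increasing in $\beta$, so $\beta\to1$.

The normalized points therefore agree up to $o(1)$ inside the cone $K=\{u:u_1\le u_a\le e^2u_1\text{ for }a\ge2\}$. Suppose that some normalized pairs $(u_i,u_i')$ tend to $(p,p')$ with $p\ne p'$. The convex set $\{z:\langle z,p\rangle>0>\langle z,p'\rangle\}$ avoids $0$ and contains an affine line. Since the dual cone $K^*$ is pointed, this set is not contained in $K^*\cup(-K^*)$. Thus some hyperplane through the interior of $K$ strictly separates $p$ from $p'$. Approximating a basis of this hyperplane by sample points in $K$ gives a determinant with different signs on the two sides. This contradiction proves $\epsilon\to0$.

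**Step 3: the rescaled error is a linear motion.** Choose the linear map and normalize so that the $u'_i$ are unit vectors with $\max_i\|u_i'-u_i\|\le2\epsilon$. The determinant signs still agree, because a nearly orthonormal tuple rules out a common flip. Along a subsequence, the sets $\{(u_i,(u_i'-u_i)/\epsilon)\}$ converge in Hausdorff distance to a compact set $\Gamma$. Every unit vector $p$ occurs in some $(p,\phi)\in\Gamma$, and always $\phi\perp p$.

Let $p_1,p_2,w$ be orthonormal, and let $p_3=\alpha_1p_1+\alpha_2p_2+\theta w$ be a unit vector with $\theta>0$. We claim that, whenever $(p_a,\phi_a)\in\Gamma$ for $a=1,2,3$,

$$\operatorname{dist}\big(\phi_3-\alpha_1\phi_1-\alpha_2\phi_2,\ \operatorname{span}(p_1,p_2,w)\big)\le C\theta.\tag{8}$$

Approximate the three pairs by indices $i,j,l$. Using the same letters for the converging quantities, write

$$u_l=\alpha_1u_i+\alpha_2u_j+\theta w,\qquad u'_l=\alpha_1u_i'+\alpha_2u_j'+\theta w+\epsilon\zeta .$$

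Then $\zeta\to\phi_3-\alpha_1\phi_1-\alpha_2\phi_2$. Take $x$ and $\nu$ from (P2). Form $\nu'$ from the primed points, replacing $v_1,v_2$ by the same linear combinations of $u_i',u_j'$. Then $\nu'\perp u_i',u_j'$ and $\|\nu'-\nu\|\le C\epsilon$. Since $\langle\nu,u_l\rangle>0$, we obtain

$$0<\langle\nu',u_l'\rangle\le\theta(\tau+C\epsilon)+\epsilon\big(\langle x,\zeta\rangle+o(1)\big).$$

As $\tau\le\epsilon$ and $x$ ranges over all $\pm x_a$, this proves (8).

Let $\theta\to0$ in (8), keeping $p_3$ and the span fixed. The difference of two values over $p_3$ lies in every three-dimensional subspace containing $p_3$. It is also orthogonal to $p_3$, so it vanishes. Thus $\Gamma$ is the graph of a continuous map $\Phi$, which we extend by positive homogeneity.

Now let $\theta\to0$ with $p_1,p_2$ fixed, and vary $w$. This shows that, on every plane, $\Phi$ is linear modulo that plane. Hence $\langle x,\Phi(\cdot)\rangle$ is linear on $x^\perp$ for every $x$.

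Subtract a linear map so that $\Phi(e_a)=0$ for all $a$. For $z$ with $z_1=1$, the choice $x=e_a-z_ae_1$ shows that $\Phi_a(z)-z_a\Phi_1(z)=\varphi_a(z_a)$ depends only on $z_a$, with $\varphi_a(0)=0$. The choice $x=e_a-\sigma e_b-te_1$ then shows that $\varphi_a(\sigma y+t)-\sigma\varphi_b(y)$ is affine in $y$.

Taking $\sigma=1$ and $t=0$, we see that $\varphi_a-\varphi_b$ is linear. Taking $\sigma=-1$, we see that $\varphi_a(t-y)+\varphi_a(y)$ is affine in $y$. It is invariant under $y\mapsto t-y$, so it is constant, equal to $\varphi_a(t)$. Thus $\varphi_a$ is additive and continuous, hence linear.

By homogeneity and continuity, the original $\Phi$ satisfies $\Phi(z)-M_0z\in\mathbb Rz$ for some matrix $M_0$ and all $z$. Applying $I-\epsilon M_0$ to the $u_i'$ and normalizing leaves an error $o(\epsilon)$. This contradicts the definition of $\epsilon$. ∎

### C.2 Polynomial accuracy

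From now on $B\in\mathbb R^{m\times k}$ is Gaussian, with $k\ge C$ and $m\ge2k$. Let $I=\{1,\dots,k\}$. For $a=2,\dots,k$, fix a set $I_a\subseteq I$ of size $600$ that contains $1$ and $a$. Let $\mathcal N$ consist of the bases that contain some $I\setminus I_a$. This family is connected under adjacency, and $|\mathcal N|\le m^{601}$.

**Lemma 13.** *With probability $1-O(m^{-3})$:*

1. *$\|B\|_F\le m$ and $s_I\ge m^{-4}$, and every $S\in\mathcal N$ has $s_S\ge m^{-605}$ and $r_S\le m^{303}$.*
2. *If $\chi_S>0$ for all $S\in\mathcal N$, then $\Delta(B',B)\le m^{-584}$.*
3. *There is a linear space $\mathcal E$ of matrices with the following property. If $\Delta(B',B)<m^{-15}$, then exactly one matrix of the form $DB'M$ equals $B+E$ with $E\in\mathcal E$, and $\|E\|_F\le m^{21}\Delta(B',B)$.*

*Proof.* Part 1 follows from Gaussian concentration, Lemma 11 and a union bound.

Let $T=B_{I^c}B_I^{-1}$, so that $\|T\|_F\le m^5$. Its entries are standard Cauchy variables. All are therefore at least $m^{-5}$ in modulus, with probability $1-O(m^{-3})$. Define $T'$ from $B'$ in the same way. Replacing $B'$ by $DB'M$ rescales the rows and columns of $T'$ by arbitrary positive numbers. It preserves the cross ratios

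$$c'_{ia}=T'_{ia}T'_{11}/(T'_{i1}T'_{1a}).$$

Let $c_{ia}$ be those of $T$, and put $\omega=\max|c'_{ia}/c_{ia}-1|$.

Let $\mathcal E$ consist of the $E$ such that $E_I=0$ and the first row and column of $E_{I^c}B_I^{-1}$ vanish. If $T'$ has the same signs as $T$, exactly one matrix $DB'M$ lies in $B+\mathcal E$. Its $T$-coordinates are $T_{ia}c'_{ia}/c_{ia}$, so $\|E\|_F\le m^6\omega$.

A perturbation of $B$ of size $\epsilon\le m^{-15}$ changes $T$ by at most $4m^9\epsilon$. It therefore preserves the signs of $T$ and gives $\omega\le m^{15}\epsilon$. This proves part 3.

For part 2, fix $a$. Project the rows outside $I\setminus I_a$ onto the orthogonal complement of the rows in $I\setminus I_a$, and normalize. This gives at least $m/2$ independent uniform points in dimension $600$. The same operation on $B'$ gives points with the same determinant signs, for a suitable orientation. So Lemma 12 applies, simultaneously for all $a$.

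By Cramer's rule, $c_{ia}$ is a ratio of products of four determinants of these points, and it is invariant under linear maps and positive rescalings. Over all $i$ and $a$ there are $O(m^2)$ such determinants. All exceed $m^{-5}$ in modulus with probability $1-O(m^{-3})$. Hence $\omega\le Cm^5m^{-596}\le m^{-590}$. Finally, $T'$ has the signs of $T$, because $\mathcal N$ contains $I$ and all bases adjacent to it. ∎

### C.3 Exponential accuracy

Write $J=\binom mk$. The next lemma finds a sign change whose location $\nu_S$ avoids a prescribed small set. This freedom is needed for sparse models.

**Lemma 14.** *Fix $\eta\ge0$ and a symmetric set $\mathcal O\subset\mathbb S^{k-1}$ of normalized measure at most $m^{-130}$. With probability $1-O(m^{-3})$, every $B'$ with*

$$m^{400}(\eta+1/J)\le\Delta(B',B)\le m^{-500}$$

*admits adjacent bases $S,S'$, with $S\cap S'=S_-$, such that*

$$\chi_S\chi_{S'}<0,\qquad s_S,s_{S'}\ge m^2\eta,\qquad r_S\le m^{260},\qquad\nu_S\notin\mathcal O.$$

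*Proof.* Put $\tau=2m^{-562}$, $\theta=m^{258}(\eta+1/J)$ and $\mu=m^{-126}$. We may assume $\theta\le m^{-642}$, since otherwise no $B'$ qualifies. Define

$$\operatorname{Av}_\theta[f]=\frac1{J\theta}\sum_{S:\ s_S\le\theta}f_S ,$$

and define $\operatorname{Av}_\tau$ likewise.

**Step 1: every direction is detected at scale $\tau$.** By Markov's inequality, with probability $1-O(m^{-3})$, the conclusions of Lemma 13 hold for $B$ and for at least half of its row permutations.

Take $E\in\mathcal E$ with $\|E\|_F=m^{-562}$, and let $B'=B+E$. By part 3, $\Delta(B',B)>m^{-584}$. By part 2, for each good permutation the permuted family $\mathcal N$ contains a basis with $\chi_S\le0$. Apply Lemma 10 with the rows in the permuted order. Its error is at most $m^{-819}\le s_S/2$, so $|\langle\ell_S,E\rangle|\ge s_S/2$. It follows that

$$s_S\le\tau\qquad\text{and}\qquad|\langle\ell_S,E\rangle|\ge\tfrac12m^{-43}\|E\|_F .$$

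A random permutation sends each member of $\mathcal N$ to a uniform basis. So a fraction at least $m^{-601}/2$ of all bases have these two properties. By homogeneity,

$$\operatorname{Av}_\tau[\langle\ell,E\rangle^2]\ge\mu\|E\|_F^2\quad\text{for all }E\in\mathcal E.\tag{9}$$

**Step 2: passage to scale $\theta$.** We use the variance calculation for U-statistics (Hoeffding, 1948). Let $h_S$ be either of

$$\theta^{-1}1_{s_S\le\theta}\,\ell_S,\qquad\big(\theta^{-1}1_{s_S\le\theta}-\tau^{-1}1_{s_S\le\tau}\big)\,\ell_S\otimes\ell_S .$$

In both cases the main terms in (7) cancel. Any row of $S$ can be treated as the last. By Lemma 11, the conditional mean of $h_S$ given any set of at most $k-2$ of its rows thus has second moment at most $Cm^2\tau^{1/2}$.

Given the rows in $S\cap S'$, the variables $h_S$ and $h_{S'}$ are independent. Hence $|\mathbb E\langle h_S,h_{S'}\rangle|\le Cm^2\tau^{1/2}$ whenever $|S\setminus S'|\ge2$. For each $S$ there are at most $m^2$ remaining bases $S'$, and $\mathbb E\|h_S\|^2\le Cm/\theta$. Therefore

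$$\mathbb E\Big\|\frac1J\sum_Sh_S\Big\|^2\le Cm^2\tau^{1/2}+\frac{Cm^3}{J\theta}\le C\mu^2m^{-3}.$$

Call $S$ *bad* if $s_S<m^2\eta$, or $r_S>m^{260}$, or $\nu_S\in\mathcal O$. By rotation invariance, $\pm\nu_S$ is uniform and independent of $s_S$. Lemma 11 gives $\mathbb E\operatorname{Av}_\theta[1]\le Cm$ and

$$\mathbb E\operatorname{Av}_\theta[1_{\rm bad}]\le Cm\,(m^2\eta/\theta+2m^{-130})\le C\mu m^{-3}.$$

Combining these bounds with (9), with probability $1-O(m^{-3})$ we have

$$\begin{gathered}\|\operatorname{Av}_\theta[\ell]\|_F\le\tfrac\mu8,\qquad\operatorname{Av}_\theta[1_{\rm bad}]\le\tfrac\mu8,\qquad\operatorname{Av}_\theta[1]\le m^4,\\ \operatorname{Av}_\theta[\langle\ell,E\rangle^2]\ge\tfrac78\mu\|E\|_F^2\quad\text{for all }E\in\mathcal E.\end{gathered}\tag{10}$$

**Step 3: finding the sign change.** The sign of $\chi_S\chi_{S'}$ is unchanged when $B'$ is replaced by $DB'M$. So assume $B'=B+E$ with $E\in\mathcal E$. Then $t=\|E\|_F$ satisfies $\Delta(B',B)\le t\le m^{-479}$.

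Suppose that $\chi_S\ge0$ for every basis with $s_S\le\theta$ that is not bad. For these bases, Lemma 10 gives $\langle\ell_S,E\rangle\ge-\theta-m^{262}t^2$. For all bases, $|\langle\ell_S,E\rangle|\le t$. Using $|y|=y+2\max(-y,0)$ and (10), we get

$$\tfrac78\mu t^2\le t\operatorname{Av}_\theta\big[|\langle\ell,E\rangle|\big]\le t\Big(\tfrac38\mu t+2m^4(\theta+m^{262}t^2)\Big).$$

Since $2m^{266}t\le\mu/4$, this gives $t\le8m^{130}\theta<\Delta(B',B)$, a contradiction. So some basis $S$ that is not bad has $\chi_S<0$.

Since $s_I\ge m^{-4}$, some row has $|\langle b_j,\nu_S\rangle|\ge m^{-5}$. Let $S'=S_-\cup\{j\}$. By (6),

$$1/s_{S'}\le r_S+m^5(1+mr_S)\le m^{267}.$$

Thus $s_{S'}>\max(t,m^2\eta)$, and in particular $\chi_{S'}>0$. ∎

*Proof of Proposition 5.* If $\eta>m^{-607}$, use $\Delta(B',B)\le\|B\|_F\le m$. Otherwise, Lemma 9 and the connectivity of $\mathcal N$ show that $\chi_S$ has a constant nonzero sign on $\mathcal N$. We may take it positive, by negating a column of $B'$. Lemma 13 gives $\Delta(B',B)\le m^{-584}$. Lemma 9 excludes the pair that Lemma 14 would produce with $\mathcal O=\emptyset$. Hence $\Delta(B',B)<m^{400}(\eta+1/J)$. ∎

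## D Model Identification Proof for Subspaces

In this appendix, constants may depend on $\alpha$. Call $B\in\mathbb R^{m\times k}$ *regular* if:

- **(R1)** $\|B\|_F\le m$.
- **(R2)** For each unit vector $z$, fewer than $2k$ rows have $|\langle b_i,z\rangle|<m^{-5}$.
- **(R3)** For all orthonormal $c_1,c_2\in\mathbb R^k$ and all unit vectors $(z_1,z_2)\perp(c_1,c_2)$ in $\mathbb R^{2k}$, the form $Q(b)=\langle b,z_1\rangle\langle b,c_2\rangle-\langle b,z_2\rangle\langle b,c_1\rangle$ satisfies $\max_i|Q(b_i)|\ge m^{-14}$.

We check that a Gaussian matrix with $m\ge10k$ is regular with probability at least $1-m^{-2}$. Property (R1) is standard, and we work on this event. An $m^{-6}$-net bounds the failure probability of (R2) by

$$(3m^6)^k\,m^{2k}\,(2m^{-5})^{2k}=(12/m^2)^k .$$

In (R3), expand in an orthonormal basis starting with $c_1,c_2$. The symmetric matrix of $Q$ has rank at most $4$ and squared Frobenius norm at least $1/2$. It therefore has an eigenvalue of modulus at least $1/\sqrt8$. Conditioning on the other eigen-coordinates gives $\mathbb P(|Q(b)|\le t)\le C\sqrt t$. An $m^{-17}$-net then bounds the failure probability by $(Cm^{17})^{4k}(Cm^{-7})^{10k}\le(C/m^2)^k$.

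Let $\bar A$ stack all the operators. Write $a_i$ for its rows, $g(i)$ for the operator containing row $i$, and $b_i=U^\top a_i$. Set

$$f_0=\lceil8/\alpha\rceil,\qquad R=\lceil(1-\alpha/8)(m-2k)G\rceil,\qquad\rho=m^{-328/\alpha}.$$

**Lemma 15.** *Assume (4). With probability at least $1-2e^{-mG/2}$, we have $\|\bar A\|\le3\sqrt{mG}$, and the following holds for $f\in\{1,f_0\}$. Let $F\in\mathbb R^{n\times f}$ have orthonormal columns in $V^\perp$. Let $W_g,W_g'\in\mathbb R^{k\times f}$ and $t_i\in\mathbb R$ have norm at most $m^{40}$, with all $t_i=0$ if $f=1$. Then fewer than $R$ rows satisfy*

$$\big\|F^\top a_i-(W_{g(i)}+t_iW'_{g(i)})^\top b_i\big\|\le\rho.\tag{11}$$

*Proof.* Since $n\le mG$, the norm bound fails with probability at most $e^{-mG/2}$. Condition (4) gives $R\ge0.7mG$ and $(m-2k)G\ge(1+\alpha)(n+2kG)$. Hence $n+2kG\le(1-3\alpha/7)R$. On a fixed set of $R$ rows, the number of real parameters in (11) is therefore at most

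$$f(n+2kG)+R\,1_{f=f_0}\le(1-\alpha/4)Rf .$$

Round $F$ to a $\rho$-net of admissible frames in operator norm, and round the other parameters to nets of mesh $\rho m^{-40}$. There are at most $(3m^{80}/\rho)^{(1-\alpha/4)Rf}$ outcomes. If the norm bound and (11) hold, the $R\times f$ array of residuals after rounding has Frobenius norm at most

$$\rho\big(\sqrt R+3\sqrt{mGf}+9\sqrt{kmG}\big)\le m\rho\sqrt{Rf}.$$

For fixed parameters and given the $b_i$, the vectors $F^\top a_i$ are independent standard Gaussians. By a volume bound, this event has probability at most $(2m\rho)^{Rf}$. Summing over nets and row sets gives at most

$$2^{mG}\big(6m^{81}\rho^{\alpha/4}\big)^{Rf}=2^{mG}(6/m)^{Rf}\le e^{-mG}.\qquad∎$$

*Proof of Proposition 6.* Work on the event of Lemma 15. We may assume $\epsilon\le m^{-30}$. Write $f=f_0$.

Let $\sigma_1\ge\dots\ge\sigma_k$ be the sines of the principal angles between $V$ and $V'$, and let $\kappa_l$ be their cosines. Then $V'$ has an orthonormal basis $v_l=\kappa_lUc_l+\sigma_lw_l$. Here the $c_l$ are orthonormal in $\mathbb R^k$, and the $w_l$ are orthonormal in $V^\perp$, except that $w_l=0$ when $\sigma_l=0$.

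Keep the operators given in the hypothesis, and discard those with $\sum_l\|A_gw_l\|^2>m^4$. At most $G/m^2$ are discarded, so at least $(1-\alpha/8)G$ remain. On their rows, $|\langle a_i,w_l\rangle|\le m^2$ and $|\langle a_i,v_l\rangle|\le2m^2$.

For each remaining operator, the definition of $\Delta$ provides gains $\gamma_i$, a basis $z_1,\dots,z_k$ of $\mathbb R^k$, and vectors $\tilde b_i$ within $\epsilon$ of $b_i$, such that

$$\langle a_i,v_l\rangle=\kappa_l\langle b_i,c_l\rangle+\sigma_l\langle a_i,w_l\rangle=\gamma_i\langle\tilde b_i,z_l\rangle.\tag{12}$$

Within one operator, we may multiply all $z_l$ by a nonzero scalar and divide the gains by it.

**Case 1: $\sigma_f\ge m^{-30}$.** Scale so that $\max_{l\le f}\|z_l\|=1$. By (R2) and (12), $|\gamma_i|\le4m^7$ on all but $2k$ rows of the operator. On these rows, for $l\le f$,

$$\langle a_i,w_l\rangle=-\langle b_i,\kappa_lc_l/\sigma_l\rangle+\gamma_i\langle b_i,z_l/\sigma_l\rangle+O(m^{37}\epsilon).$$

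This holds on at least $R$ rows in total. Lemma 15, with $F=[w_1,\dots,w_f]$, forces $m^{38}\epsilon\ge\rho$. The claimed bound then exceeds $1$, so it holds.

**Case 2: $\sigma_f<m^{-30}$.** Put $\zeta=\sigma_f+\epsilon$. We first show that most gains are nearly equal.

Scale so that $(z_{k-1},z_k)$ has norm $\sqrt2$ and a nonnegative inner product with $(c_{k-1},c_k)$. For $l=k-1,k$, we have $\langle a_i,v_l\rangle=\langle b_i,c_l\rangle+O(m^2\zeta)$. Eliminating $\gamma_i$ between these two instances of (12) gives

$$\langle b_i,z_{k-1}\rangle\langle b_i,c_k\rangle-\langle b_i,z_k\rangle\langle b_i,c_{k-1}\rangle=O(m^3\zeta).$$

The left side is linear in $(z_{k-1},z_k)$ and vanishes at $(c_{k-1},c_k)$. By (R3) and the normalization, $\|z_k-c_k\|=O(m^{17}\zeta)$.

Let $\mathcal R_g$ be the set of rows of this operator with $|\langle b_i,c_k\rangle|\ge m^{-5}$. It has at least $m-2k$ elements. On it, (12) gives $|\gamma_i-1|=O(m^{23}\zeta)\le1/2$.

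By (R2), $\|z\|\le m^5\max_{i\in\mathcal R_g}|\langle b_i,z\rangle|$ for every $z$. Hence (12) gives $\|z_l\|=O(m^7)$ for all $l$. On $\mathcal R_g$ we now have

$$\sigma_l\langle a_i,w_l\rangle=\langle b_i,z_l-\kappa_lc_l\rangle+(\gamma_i-1)\langle b_i,z_l\rangle+O(m^7\epsilon).\tag{13}$$

The middle term on the right is $O(m^{31}\zeta)$. Using (R2) again, $\|z_l-\kappa_lc_l\|=O(m^{36}(\sigma_l+\zeta))$.

Suppose that $\sigma_f\ge\epsilon$, and divide (13) by $\sigma_l$ for $l\le f$. The result has the form (11), with residual $O(m^7\epsilon/\sigma_f)$. Indeed, take $t_i=(\gamma_i-1)/\sigma_f$, and let $W_g$ and $W'_g$ have columns $(z_l-\kappa_lc_l)/\sigma_l$ and $z_l\sigma_f/\sigma_l$. Lemma 15 gives $\sigma_f\le m^8\epsilon/\rho$. So, whether or not $\sigma_f\ge\epsilon$, we have $\zeta\le m^9\epsilon/\rho$.

Finally, suppose that $\sigma_1\ge\zeta$. Divide (13) for $l=1$ by $\sigma_1$, and treat the middle term as an error. Lemma 15 for a single column gives $\sigma_1\le m^{32}\zeta/\rho$. In all cases, $\operatorname{gap}(V,V')=\sigma_1\le m^{41}\epsilon/\rho^2$. ∎

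## E Model Identification Proof for Sparse Signals

*Proof of Theorem 7.* We use small blocks of rows to find a sign change, and the whole operator to rule out the other supports. Put

$$q=\lfloor\delta_0^{-1/600}\rfloor\ge k^2,\qquad h=q^{-132},\qquad\theta=q^5\delta_0\le q^{-595}.$$

Split each operator into $\lfloor m/q\rfloor$ blocks of $q$ rows, giving $G'=G\lfloor m/q\rfloor$ blocks. Fix an orthonormal basis $U_\Omega$ of each $V_\Omega$.

**Step 1: the random events.** The set $\mathcal X$ is covered by $(3p/\epsilon)^k$ balls of radius $\epsilon$. By (3) with $\kappa=2k\log(3p)$, we have $\hat{\mathcal X}\subseteq\mathcal X_{\delta_1}$ for $\delta_1=C\delta_0$, except with probability $m^{-2}$.

By Markov's inequality, all but $G/m$ operators satisfy the conclusion of Lemma 1 at scale $h$, except with probability $m^{-2}$. Also $\|\bar A\|\le3\sqrt{mG}$, except with probability $e^{-mG/2}$.

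Let $\mathcal O_\Omega$ be the set of unit vectors $z$ with $\operatorname{dist}(U_\Omega z,\mathcal X\setminus V_\Omega)<h$. Write $U_\Omega z=\Psi\zeta$, with $\zeta$ supported on $\Omega$. The support of a point in $\mathcal X\setminus V_\Omega$ omits some index of $\Omega$. So, by (5), $z\in\mathcal O_\Omega$ forces $|\zeta_j|<2h$ for some $j\in\Omega$.

Each $\zeta_j$ is a linear form in $z$ of norm at least $1/2$. A uniform unit vector in $\mathbb R^k$ satisfies $\mathbb P(|z_1|\le t)\le t\sqrt k$. Hence $\mathcal O_\Omega$ has measure at most $4k^{3/2}h\le q^{-130}$.

Call a block $A$ *good for $\Omega$* if $AU_\Omega$ is regular and satisfies the conclusion of Lemma 14, with $q$ rows, $\eta=0$ and $\mathcal O=\mathcal O_\Omega$. Blocks fail independently, each with probability at most $2q^{-2}$. More than $G'/50$ fail with probability at most $2^{G'}(2q^{-2})^{G'/50}\le e^{-G'}$.

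Since $n/G'\le2q\delta_0\le1$, Proposition 6 applies to $V_\Omega$ and the blocks, with $\alpha=1$. Since $G'\ge m/(2q)\ge qk\log p\log m$, we can take a union bound over all $\Omega$. All these events hold together with probability at least $1-1/m$.

**Step 2: $V'$ is near one $V_\Omega$.** For each $v\in V'$, choose a $k$-sparse $z(v)$ with $\|v-\Psi z(v)\|\le\delta_1\|v\|$. Let $v_1,\dots,v_k$ be an orthonormal basis of $V'$, and let $Z$ have columns $z(v_l)$. For a unit vector $c$, put $y_l=\sum_{j\le l}c_jv_j$. By (5),

$$\|z(y_l)-z(y_{l-1})-c_lz(v_l)\|\le6\delta_1 .$$

Summing over $l$ shows that at most $k$ entries of $Zc$ exceed $6k\delta_1$ in modulus.

Suppose that $k+1$ rows of $Z$ had norm above $6k^3\delta_1$. A random $c$ would violate the preceding statement with probability at least $1-(k+1)k^{-3/2}>0$. So all rows outside some support $\Omega$ have norm at most $6k^3\delta_1$. Each $v_l$ is then within $13k^{7/2}\delta_1$ of $V_\Omega$. Writing $U=U_\Omega$, we can choose an orthonormal basis $U'$ of $V'$ with $\|U'-U\|_F\le q^3\delta_0$.

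**Step 3: most blocks are exponentially accurate.** Discard the operators that fail Lemma 1, and those with

$$\|A_gU\|_F>q\sqrt m\qquad\text{or}\qquad\|A_g(U'-U)\|_F>\theta\sqrt m .$$

Discard also the blocks $A$ that are not good for $\Omega$ or have $\|A(U'-U)\|_F>\theta$. By the bound on $\|\bar A\|$, the fraction of blocks lost is at most

$$1/m+9k/q^2+9/q^4+1/50+18/q^3<1/10 .$$

Take a remaining block $A$ of an operator $A_g$. Put $B=AU$ and $B'=AU'$, so that $\Delta(B',B)\le\theta\le q^{-500}$. We claim that $\Delta(B',B)<q^{400}/\binom qk$.

Suppose not. Lemma 14 gives bases $S=S_-\cup\{j\}$ and $S'=S_-\cup\{j'\}$ with $\chi_S\chi_{S'}<0$, $r_S\le q^{260}$ and $\nu=\nu_S\notin\mathcal O_\Omega$. Since $r_S\theta<1$, the rows of $B'_{S_-}$ are independent. They have a unit normal $\nu'$ with $\|\nu'-\nu\|\le2q^{260}\theta$. The inequality $\chi_S\chi_{S'}<0$ says that

$$\langle b_j,\nu\rangle\langle b_{j'},\nu\rangle\qquad\text{and}\qquad\langle b'_j,\nu'\rangle\langle b'_{j'},\nu'\rangle$$

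have opposite signs.

Let $\sum_{i\in S\cup S'}\lambda_ib_i=0$ be a dependency, with all $\lambda_i\ne0$. Then $\lambda_j\langle b_j,\nu\rangle=-\lambda_{j'}\langle b_{j'},\nu\rangle$. Hence $\lambda_j\langle b_j',\nu'\rangle$ and $\lambda_{j'}\langle b'_{j'},\nu'\rangle$ have the same sign, which we take positive. A small perturbation of $\nu'$ gives a unit vector $z'$ with

$$\|z'-\nu\|\le3q^{260}\theta\qquad\text{and}\qquad\lambda_i\langle b_i',z'\rangle>0\ \text{ for all }i\in S\cup S'.$$

The point $v=U'z'$ lies in $\hat{\mathcal X}$, so some $x'\in\mathcal X$ has the same code under $A_g$. If $x'=Uz$, then all the numbers $\lambda_i\langle b_i,z\rangle$ are nonnegative and sum to zero, which forces $z=0$. Therefore $x'\notin V_\Omega$. As $\nu\notin\mathcal O_\Omega$, we have $\|x'-U\nu\|\ge h$. Lemma 1 now gives

$$\frac{q^{-198}\sqrt m}{800}\le\|A_g(U'z'-U\nu)\|\le\theta\sqrt m+3q^{261}\theta\sqrt m\le4q^{-334}\sqrt m .$$

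This is a contradiction, and the claim follows.

Finally, Proposition 6 and $k\le\sqrt q$ give

$$\operatorname{gap}(V',V_\Omega)\le q^{C}\tbinom qk^{-1}\le q^{C-k/2}\le\delta_0^{\,k/C'}$$

for an absolute constant $C'$. ∎
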